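# Stochastic Gradient Descent on Convex Functions with Matrix-Valued Learning Rates: A Sharp Threshold for Convergence of the Iterates

Claude

*Autonomous unpublished manuscript*

## Abstract

Patel and Zhang (2021) observed that the classical analysis of stochastic gradient descent (SGD) on convex functions breaks down for matrix-valued learning rates, and they stated a converge-or-diverge theorem that covers such rates. We show that this theorem fails even for convex functions on the plane, and we find the exact step-size condition that repairs it in the convex case.

Let the objective be convex, attain its minimum, and have a locally $\alpha$-Hölder gradient. Let the stochastic gradients be unbiased with locally bounded second moments. Let the eigenvalues of the $k$th learning rate lie within a constant factor of a nonincreasing sequence $\eta_k$ with $\sum\eta_k=\infty$ and $\sum\eta_k^{1+\alpha}<\infty$. If $\sum\eta_k^{1+\alpha/(1+\alpha)}<\infty$, then almost surely the iterates converge to a minimizer or diverge to infinity. Otherwise, there is an example with bounded noise whose iterates accumulate at every point of a line of minimizers. Its learning rates are deterministic and diagonal, with condition numbers tending to one. For Lipschitz gradients and $\eta_k=k^{-a}$, the threshold is $a=2/3$.

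When the noise has only $1+\beta$ moments, with $\alpha\le\beta<1$, the critical summability exponent is $1+\alpha\beta/(\alpha+\beta)$. In that case the boundary is left open.

## 1 Introduction

We consider the problem
$$\min_{\theta\in\mathbb R^p}F(\theta),\qquad F(\theta)=\mathbb E[f(\theta,X)],$$
and ask when the iterates of SGD settle at a single solution. Without structure on $F$, even gradient flows need not settle (see Absil et al., 2005), so convexity is the natural first case. The question is substantive when the minimizer is not unique, as in overparameterized models.

Write $\dot F$ and $\dot f$ for gradients in $\theta$. Four lines of work bear on the question.

1. For scalar learning rates with $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$, Asi and Duchi (2019, Proposition 1) prove that bounded trajectories on convex problems converge to a minimizer. The noise may grow arbitrarily, and no smoothness is needed. The non-convergent convex example of Kong (2026) has scalar steps and lies outside this regime.

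2. Patel and Zhang (2021) allow matrices $M_k$. In discussing their local Hölder assumption, they point out that the convexity argument above is then unavailable. They require $\sum\lambda_{\max}(M_k)^{1+\alpha}<\infty$ and state a Capture Theorem, from which they deduce that the iterates converge or diverge to infinity. Patel, Zhang and Tian (2022) state the same alternative for noise with $1+\alpha$ moments. Patel and Berahas (2022) ask, for deterministic gradient descent, whether some choice of step sizes forces a single limit point.

3. Sunehag et al. (2009) obtain convergence with scaling matrices of bounded spectrum when the minimizer is unique. For non-unique minimizers, the standard tool is variable metric quasi-Fejér monotonicity (Combettes and Vũ, 2013), which requires a summability condition on the changes of the metric.

4. Tadić (2015) and Dereich and Kassing (2021) obtain convergence of the iterates from a Łojasiewicz inequality. In the latter work, $a>2/3$ appears as a sufficient condition on steps $k^{-a}$. Smooth convex functions need not satisfy any such inequality (Bolte et al., 2010).

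### Contributions

Throughout, $0<\alpha\le\beta\le1$. The gradient is $\alpha$-Hölder, the noise has $1+\beta$ moments, and $M_k$ is comparable to $\eta_kI$ for a nonincreasing sequence with $\sum\eta_k=\infty$ and $\sum\eta_k^{1+\alpha}<\infty$. Define
$$q(\alpha,\beta)=1+\frac{\alpha\beta}{\alpha+\beta}<1+\alpha .$$

1. For every such sequence with $\sum\eta_k^{q(\alpha,1)}=\infty$, we give a planar convex problem with bounded noise, and learning rates with $M_k/\eta_k\to I$, for which the iterates accumulate at every minimizer. The solution set can be a segment or a line. This refutes the Capture Theorem and the converge-or-diverge alternative. See Theorem 1, which also covers stable noise.

2. If $\sum\eta_k^{q(\alpha,\beta)}<\infty$, we prove the alternative for every convex objective with a minimizer, under local Hölder continuity and locally bounded noise moments. The matrices may change arbitrarily within their eigenvalue bounds and may depend on the past. Under global Hölder continuity and expected smoothness, the iterates converge almost surely. See Theorem 2.

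3. Together these give a necessary and sufficient step-size condition for finite-variance noise, and the critical exponent for $\alpha\le\beta<1$. See Corollary 1.

We know of no earlier lower bound of this kind, nor of an earlier convergence theorem for SGD at this generality.

### Organization

Section 2 specifies the algorithm. Section 3 gives the assumptions and the counterexample. Section 4 gives the matching convergence theorem. Section 5 discusses limitations. Complete proofs are in Appendices A–C.

## 2 Stochastic Gradient Descent

Given $\theta_0\in\mathbb R^p$ and independent copies $X_1,X_2,\dots$ of $X$, the iterates are
$$\theta_{k+1}=\theta_k-M_k\dot f(\theta_k,X_{k+1}).$$
Let $\mathcal F_k=\sigma(X_1,\dots,X_k)$. Norms are Euclidean, and a prime denotes transposition.

The first property ties the matrices to a scalar schedule.

**Property 1.** The sequence $\{\eta_k\}$ is deterministic, positive and nonincreasing. For some $\kappa\ge1$, each $M_k$ is symmetric, is $\mathcal F_k$-measurable, and satisfies $\kappa^{-1}\eta_kI\preceq M_k\preceq\kappa\eta_kI$.

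The second is the Hölder form of the Robbins–Monro conditions.

**Property 2.** $\sum_k\eta_k=\infty$ and $\sum_k\eta_k^{1+\alpha}<\infty$.

Deterministic matrices with these two properties satisfy all four learning-rate conditions of Patel and Zhang (2021). The additional condition that we identify is the following.

**Property 3.** $\sum_k\eta_k^{q(\alpha,\beta)}<\infty$.

## 3 A Counterexample to Capture and Its Consequences

We begin with the class of problems.

**Assumption 1.** $F$ is convex and differentiable, and attains its minimum $F_*$.

**Assumption 2.** $\mathbb E[\dot f(\theta,X)]=\dot F(\theta)$ for every $\theta$.

**Assumption 3.** $\dot F$ is $\alpha$-Hölder on every compact set.

**Assumption 4.** $\mathbb E\|\dot f(\theta,X)\|^{1+\beta}\le G(\theta)$ for an upper semi-continuous $G:\mathbb R^p\to[0,\infty)$.

The case $\beta=1$ is the noise model of Patel and Zhang (2021), and $\beta=\alpha$ is that of Patel, Zhang and Tian (2022). The next assumption implies Assumptions 3 and 4. For $\beta=1$, its noise condition is expected smoothness.

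**Assumption 5.** $\dot F$ is globally $\alpha$-Hölder, and there are constants with
$$\mathbb E\|\dot f(\theta,X)\|^{1+\beta}\le C_1+C_2(F(\theta)-F_*)+C_3\|\dot F(\theta)\|^2\quad\text{for every }\theta .$$

For the example, write $\theta=(u,y)\in\mathbb R^2$ and $y_\pm=\max\{\pm y,0\}$. Fix $R\in(0,\infty]$, and set
$$F(u,y)=\frac{(|u|-R)_+^{1+\alpha}+\tfrac12y_+^{1+\alpha}+y_-^{1+\alpha}}{1+\alpha},\qquad f(\theta,X)=F(\theta)+Xu,\qquad M_k=\eta_k\begin{pmatrix}1&\sigma_k\\ \sigma_k&1\end{pmatrix}.\tag{1}$$
Every $f(\cdot,x)$ is convex. The minimizers of $F$ form the set $\{(u,0):|u|\le R\}$. For $\alpha=1$ and $R=\infty$, $F$ is an asymmetric least squares loss with one redundant parameter. A rotation of the coordinates by $45^\circ$ turns $M_k$ into $\eta_k\operatorname{diag}(1+\sigma_k,1-\sigma_k)$.

**Theorem 1.** Let $\{\eta_k\}$ be positive and nonincreasing and satisfy Property 2, and let $\kappa>1$. Suppose that either

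- $\beta=1$ and $X$ is uniform on $\{-1,1\}$, or
- $\alpha<\beta<1$ and $X$ is standard symmetric $(1+\beta)$-stable.

If $\sum_k\eta_k^{q(\alpha,\beta)}=\infty$, then there is a deterministic sequence $\sigma_k\to0$ such that the matrices in (1) satisfy Property 1 and the following holds. For every $R\in(0,\infty]$ and every $\theta_0$, almost surely $F(\theta_k)\to0$ and the set of limit points of $\{\theta_k\}$ is the entire set of minimizers.

*Proof outline.* The full proof is in Appendix B. While $\sigma_k\ne0$, noise leaks into $y$. The walls of $F$ have unequal steepness, so the $y$-derivative acquires a nonzero mean. The off-diagonal entry converts this mean into motion of $u$, in a direction set by the sign of $\sigma_k$. While $\sigma_k=0$, the coordinate $y$ relaxes without moving $u$. Alternating the two phases moves $u$ by about $\eta_k^q$ per step, up to a power of $|\sigma_k|$, in a direction of our choosing.

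The problem (1) satisfies Assumptions 1–5 when $\beta=1$. With stable noise, it satisfies them with $\beta$ replaced by any number in $[\alpha,\beta)$.

When $R=\infty$, almost surely
$$\liminf_k\|\theta_k\|=0\qquad\text{and}\qquad\limsup_k\|\theta_k\|=\infty .$$
Hence the iterates leave every ball of positive radius about the origin infinitely often, and they neither converge nor tend to infinity. This contradicts Theorem 1 and the first part of Theorem 2 in Patel and Zhang (2021). When $R<\infty$, the objective is coercive and the iterates are bounded, yet they still do not converge.

**Remark.** The proof of the Capture Theorem correctly shows that, for each $\epsilon>0$, only finitely many exits from a ball overshoot it by $\epsilon$. It then takes a union over $\epsilon$. That union misses trajectories with infinitely many exits whose overshoots tend to zero, which is what occurs in (1).

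**Remark.** The mechanism is that of the flashing ratchet in statistical physics (Ajdari and Prost, 1992; Reimann, 2002). Noise-induced drift along minimizers is also known for scalar SGD on smooth nonconvex losses, where it has order $\eta^2$ per step (Li et al., 2022). The drift here is larger, and it can survive square-summable steps.

## 4 Convergence under the Matching Condition

No convex problem in our class can do worse than (1) when the variance is finite, and none has a worse exponent otherwise.

**Theorem 2.** Suppose Properties 1–3 and Assumptions 1–4 hold. Then:

1. Almost surely, either $\|\theta_k\|\to\infty$ or $\theta_k$ converges to a minimizer of $F$.
2. If Assumption 5 also holds, then $\theta_k$ converges to a minimizer almost surely.

*Proof outline.* The full proof is in Appendix C. We group the steps into blocks on which the noise has size about $r=\eta^{\beta/(\alpha+\beta)}$. Property 3 makes these sizes summable. When the gradient at the start of a block exceeds $r^\alpha$, convexity confines all later block endpoints to a half-space, up to controlled errors. Lemma 3 bounds the length of any such sequence. Its constant depends only on $p$ and $\kappa$, so the bound can be applied inside a large ball to show that the ball is unlikely to be left.

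Fix $p\ge2$ and $\kappa>1$. Call a positive nonincreasing schedule with Property 2 *safe* if the iterates converge almost surely for every problem satisfying Assumptions 1, 2 and 5, every $\theta_0$, and all matrices satisfying Property 1.

**Corollary 1.**

1. If $\beta=1$, a schedule is safe if and only if $\sum_k\eta_k^{1+\alpha/(1+\alpha)}<\infty$.
2. If $\alpha\le\beta<1$, a schedule is safe when $\sum_k\eta_k^{q(\alpha,\beta)}<\infty$. It is not safe when $\sum_k\eta_k^{\tilde q}=\infty$ for some $\tilde q>q(\alpha,\beta)$.

*Proof.* Sufficiency is Theorem 2. For the converse, use Theorem 1, adding $p-2$ coordinates on which $f$ does not depend and $M_k$ acts as $\eta_kI$. In the second case, apply it with $\tilde\beta\in(\beta,1)$ chosen so that $q(\alpha,\tilde\beta)\le\tilde q$. The resulting noise has a finite moment of order $1+\beta$. ∎

For $\eta_k=(k+1)^{-a}$ with $a\le1$, this gives the following thresholds.

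| Setting | Property 2 allows | Safe when | At the boundary |
|---|---|---|---|
| $\alpha=\beta=1$ | $a>1/2$ | $a>2/3$ | not safe |
| $\beta=1$ | $a>1/(1+\alpha)$ | $a>(1+\alpha)/(1+2\alpha)$ | not safe |
| $\beta=\alpha<1$ | $a>1/(1+\alpha)$ | $a>2/(2+\alpha)$ | open |

## 5 Conclusion

On convex problems, matrix-valued learning rates need faster decay than scalar ones if the iterates are to settle. This remains true when the matrices are deterministic, diagonal and asymptotically scalar. For finite-variance noise, the summability exponent $1+\alpha$ must be replaced by exactly $1+\alpha/(1+\alpha)$.

### Limitations

Theorem 2 requires convexity, a minimizer, bounded condition numbers and a monotone schedule. The constant in its proof grows very rapidly with the dimension. For $\beta<1$ we determine the critical exponent but not the boundary case, and we do not treat $\beta<\alpha$.

### Future Work

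The objective in (1) is not twice differentiable on its solution set. It would be useful to know the threshold for $C^\infty$ or polynomial convex objectives, and how it changes when $M_k/\eta_k$ converges at a prescribed rate.

## References

- P.-A. Absil, R. Mahony and B. Andrews (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16.
- A. Ajdari and J. Prost (1992). Mouvement induit par un potentiel périodique de basse symétrie: diélectrophorèse pulsée. *C. R. Acad. Sci. Paris II* 315.
- H. Asi and J. Duchi (2019). Stochastic (approximate) proximal point methods: convergence, optimality, and adaptivity. *SIAM J. Optim.* 29.
- J. Bolte, A. Daniilidis, O. Ley and L. Mazet (2010). Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity. *Trans. AMS* 362.
- P. L. Combettes and B. C. Vũ (2013). Variable metric quasi-Fejér monotonicity. *Nonlinear Anal.* 78.
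- A. Daniilidis, G. David, E. Durand-Cartagena and A. Lemenant (2015). Rectifiability of self-contracted curves in the Euclidean space and applications. *J. Geom. Anal.* 25.
- A. Daniilidis, R. Deville and E. Durand-Cartagena (2019). Metric and geometric relaxations of self-contracted curves. *J. Optim. Theory Appl.* 182.
- S. Dereich and S. Kassing (2021). Convergence of stochastic gradient descent schemes for Łojasiewicz-landscapes. arXiv:2102.09385.
- W. Kong (2026). A mini-batch counterexample to last-iterate convergence in definable optimization. arXiv:2608.19074.
- Z. Li, T. Wang and S. Arora (2022). What happens after SGD reaches zero loss? A mathematical framework. *ICLR*.
- P. Manselli and C. Pucci (1991). Maximum length of steepest descent curves for quasi-convex functions. *Geom. Dedicata* 38.
- V. Patel and A. S. Berahas (2022). Gradient descent in the absence of global Lipschitz continuity of the gradients. arXiv:2210.02418.
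- V. Patel and S. Zhang (2021). Stochastic gradient descent on nonconvex functions with general noise models. arXiv:2104.00423.
- V. Patel, S. Zhang and B. Tian (2022). Global convergence and stability of stochastic gradient descent. *NeurIPS*; arXiv:2110.01663.
- P. Reimann (2002). Brownian motors: noisy transport far from equilibrium. *Phys. Rep.* 361.
- H. Robbins and D. Siegmund (1971). A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*.
- E. Stepanov and Y. Teplitskaya (2017). Self-contracted curves have finite length. *J. London Math. Soc.* 96.
- P. Sunehag, J. Trumpf, S. V. N. Vishwanathan and N. Schraudolph (2009). Variable metric stochastic approximation theory. *AISTATS*; arXiv:0908.3529.
- V. B. Tadić (2015). Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema. *Stochastic Process. Appl.* 125.

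## Appendix A. Technical Lemmas

Write $q=q(\alpha,\beta)$, and let
$$J_m=\{k:2^{-m-1}<\eta_k\le2^{-m}\}.$$
Each $J_m$ is a finite, possibly empty, interval of integers. For $s\ge0$, $r>0$ and $\gamma\in(0,1]$, comparing $s$ with $r$ gives
$$s^\gamma\le r^\gamma+r^{\gamma-1}s,\qquad s^{1+\gamma}\le r^{1+\gamma}+r^{\gamma-1}s^2,\qquad(s-r)_+\le\frac{s^{1+\gamma}}{r^\gamma}.\tag{2}$$
If $\dot F$ is $\alpha$-Hölder with constant $L$ on a convex set containing $\theta$ and $\varphi$, then
$$F(\varphi)\le F(\theta)+\dot F(\theta)'(\varphi-\theta)+L\|\varphi-\theta\|^{1+\alpha}.\tag{3}$$

The first lemma is the standard consequence of the Burkholder–Davis–Gundy inequality and the subadditivity of $x\mapsto x^{t/2}$.

**Lemma 1.** For martingale differences $\zeta_j\in\mathbb R^p$ and $1<t\le2$,
$$\mathbb E\sup_n\Big\|\sum_{j\le n}\zeta_j\Big\|^t\le C_{p,t}\sum_j\mathbb E\|\zeta_j\|^t .$$
The same holds conditionally on the initial $\sigma$-algebra. If the right side is finite, $\sum_j\zeta_j$ converges almost surely.

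The second lemma is the usual descent argument, as in Patel and Zhang (2021, Appendix C).

**Lemma 2.** Under Assumptions 1, 2 and 5, we have $\|\dot F\|^2\le C(1+F-F_*)$. If Properties 1 and 2 also hold, then almost surely $F(\theta_k)$ has a finite limit and $\liminf_k\|\dot F(\theta_k)\|=0$.

*Proof.* In (3), move a distance $(\|\dot F(\theta)\|/2L)^{1/\alpha}$ against the gradient. This gives $\|\dot F\|^{1+1/\alpha}\le C(F-F_*)$, and the first claim follows.

Consequently $\mathbb E\|\dot f\|^{1+\alpha}\le C(1+F-F_*)$. With $V_k=1+F(\theta_k)-F_*$, (3) yields
$$\mathbb E[V_{k+1}\mid\mathcal F_k]\le(1+C\eta_k^{1+\alpha})V_k-\kappa^{-1}\eta_k\|\dot F(\theta_k)\|^2 .$$
By the theorem of Robbins and Siegmund (1971), a nonnegative process satisfying this inequality with $\sum\eta_k^{1+\alpha}<\infty$ converges almost surely, and the subtracted terms are almost surely summable. Now use $\sum\eta_k=\infty$. ∎

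The third lemma is a length bound in the tradition of Manselli and Pucci (1991). Finite nets of directions are used for such bounds by Daniilidis et al. (2015, 2019), and induction on the dimension by Stepanov and Teplitskaya (2017). We need a version that tolerates oblique steps and additive errors, so we prove it in full.

For a sequence $\{v_i\}$ and a set of indices $I$, write $v(I)=\sum_{i\in I}v_i$, and write $v[s,t)$ when $I=[s,t)$.

**Lemma 3.** For $p\ge0$ and $c\in(0,1]$, there is $B_p=B_p(c)\ge1$ with the following property. Let $N\ge1$ and $x_0,\dots,x_N\in\mathbb R^p$. For $0\le i<N$, let $\ell_i\ge\|x_{i+1}-x_i\|$, let $v_i\ge0$, and let $a_i$ be a 1-Lipschitz affine function. Suppose
$$a_i(x_i)\ge c\,\ell_i,\qquad a_i(x_j)\le v[i,j)\quad(i<j\le N).\tag{4}$$
Then
$$\ell[0,N)\le B_p\Big(\max_ia_i(x_0)+v[0,N)\Big).$$

*Proof.* Put $\mu=\max_ia_i(x_0)\ge0$ and $V=v[0,N)$. If $p=0$, then $c\ell_i\le a_i(x_i)=a_i(x_{i+1})\le v_i$, so $B_0=1/c$ works.

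Let $p\ge1$, let $\epsilon=1/(4B_{p-1})$, and let $n_i$ be the gradient of $a_i$. For an interval $I=[s,t)$, put
$$\mu(I)=\max_{i\in I}a_i(x_s)\ge0 .$$
Call $I$ *flat* if some unit vector $u$ satisfies $|n_i'u|\le\epsilon$ for all $i\in I$.

*Step 1: flat intervals.* Let $I$ be flat. Let $\tilde x_j$ be the orthogonal projection of $x_j$ onto $u^\perp$, and define $\tilde a_i(x)=a_i(x_i)+n_i'(x-\tilde x_i)$ on $u^\perp$. Then
$$|\tilde a_i(\tilde x_j)-a_i(x_j)|\le\epsilon\|x_j-x_i\|\qquad(i\in I,\ s\le j\le t).$$
So the projected data satisfy (4) in dimension $p-1$, with errors $v_i+\epsilon\ell_i$. By induction, $\ell(I)\le B_{p-1}(\mu(I)+v(I)+2\epsilon\ell(I))$. Therefore
$$\ell(I)\le2B_{p-1}(\mu(I)+v(I)).$$

*Step 2: windows.* Cut $[0,N)$ from left to right into shortest non-flat intervals, with at most one flat interval left at the end. Call all these intervals *windows*.

Removing the last index from a window $I=[s,t)$ leaves a flat or empty interval. Moreover,
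$$c\ell_{t-1}\le a_{t-1}(x_{t-1})\le\mu(I)+\ell[s,t-1).$$
With $b=2B_{p-1}+(1+2B_{p-1})/c$, every window thus satisfies
$$\ell(I)\le b\,(\mu(I)+v(I)).\tag{5}$$

*Step 3: finitely many labels.* Let $\delta=1/(4pb)$. Fix a finite $\delta\epsilon$-net $U$ of the closed ball of radius 2. It depends only on $p$ and $c$.

Let $I=[s,t)$ be a non-flat window. The convex hull of $\{\pm n_i:i\in I\}$ contains the closed ball of radius $\epsilon$, because its support function exceeds $\epsilon$ on the unit sphere. Choose $i_1,\dots,i_p\in I$ maximizing $|\det(n_{i_1},\dots,n_{i_p})|$. By Cramer's rule, each $n_i$ with $i\in I$ is a combination of these vectors with coefficients in $[-1,1]$. The same is then true of every vector of norm at most $\epsilon$.

Let $i_0\in I$ attain $\mu(I)$. The vector $n_{i_0}+\delta\sum_ln_{i_l}$ has norm at most 2, so it lies within $\delta\epsilon$ of a point of $U$. Hence there are $\lambda_l\in[0,2\delta]$ such that
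$$h_I=a_{i_0}+\sum_{l=1}^p\lambda_la_{i_l}$$
has its gradient in $U$. Call this gradient the *label* of $I$.

We have $\sum_l\lambda_l\le1/(2b)\le1$, and $a_i(x_s)\ge-\ell(I)$ for $i\in I$. So (4) and (5) give
$$h_I(x_s)\ge\frac{\ell(I)}{2b}-v(I),\qquad h_I(x_j)\le2v[s,j)\quad(j\ge t),\qquad h_I(x_0)\le2\mu .\tag{6}$$

*Step 4: summation.* Let $I_1,\dots,I_m$ be all the windows with a given label, starting at $s_1<\dots<s_m$. For $l\ge2$, the function $h_{I_l}-h_{I_{l-1}}$ is constant. Evaluating it at $x_{s_l}$ and using (6) gives
$$h_{I_l}-h_{I_{l-1}}\ge\frac{\ell(I_l)}{2b}-v(I_l)-2v[s_{l-1},s_l).$$
Since $h_{I_1}$ is 2-Lipschitz, we also have
$$h_{I_1}(x_0)\ge\frac{\ell(I_1)}{2b}-v(I_1)-2\ell[0,s_1).$$
Adding these inequalities and using $h_{I_m}(x_0)\le2\mu$, we obtain
$$\sum_l\ell(I_l)\le6b\,\big(\mu+V+\ell[0,s_1)\big).\tag{7}$$

Treat a final flat window $[s_1,N)$ as a class by itself. It also satisfies (7), by (5) and $\mu(I)\le\mu+\ell[0,s_1)$.

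Order the at most $|U|+1$ classes by first appearance. For each class, $\ell[0,s_1)$ is at most the total length of the earlier classes. By (7), each new class multiplies the sum of $\mu+V$ and the accumulated length by at most $1+6b$. Thus $B_p=(1+6b)^{|U|+1}$ works. ∎

## Appendix B. Analysis of the Counterexample

We first choose the scales, then analyze one cycle, and finally compare SGD with a sequence of independent cycles.

The gradient of the objective in (1) is $(\psi(u),\phi(y))$, where
$$\psi(u)=\operatorname{sign}(u)(|u|-R)_+^\alpha,\qquad\phi(y)=\tfrac12y_+^\alpha-y_-^\alpha .$$
The function $\phi$ is nondecreasing and satisfies
$$\tfrac12|y|^\alpha\le|\phi(y)|\le|y|^\alpha,\qquad|\phi(y)-\phi(\tilde y)|\le2|y-\tilde y|^\alpha .$$
For a symmetric integrable variable $S$, we have $-\mathbb E\phi(S)=\frac14\mathbb E|S|^\alpha$. The SGD recursion is
$$\begin{aligned}u_{k+1}&=u_k-\eta_k\big(\psi(u_k)+X_{k+1}\big)-\sigma_k\eta_k\phi(y_k),\\ y_{k+1}&=y_k-\eta_k\phi(y_k)-\sigma_k\eta_k\big(\psi(u_k)+X_{k+1}\big).\end{aligned}\tag{8}$$

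For real weights $b_j$, put $|b|=(\sum_j|b_j|^{1+\beta})^{1/(1+\beta)}$. Then
$$\mathbb E\Big|\sum_jb_jX_j\Big|^\alpha\ge c\,|b|^\alpha,\qquad\Big\|\sum_jb_jX_j\Big\|_{L^{1+\alpha}}\le C\,|b|.\tag{9}$$
For $\beta=1$ these are Khintchine's inequalities. For $\beta<1$ they hold because the sum has the law of $|b|X$ and $\alpha<\beta$.

### B.1 Choice of Scales

For $m\ge1$, let $\bar\eta_m=2^{-m}$ and $A_m=|J_m|\bar\eta_m^q$. By hypothesis, $\sum_mA_m=\infty$. Set
$$\epsilon_m=\min\{\tfrac12,1-\kappa^{-1}\}\cdot\max\big\{m^{-1},(1+A_1+\dots+A_m)^{-1/2}\big\}.$$
This sequence is nonincreasing and tends to zero. By the Abel–Dini theorem, $\sum_m\epsilon_m^2A_m=\infty$. We will keep $|\sigma_k|\le\epsilon_m$ on $J_m$, which ensures Property 1 and $\sigma_k\to0$.

For a constant $\delta\in(0,\frac12]$ to be chosen, define $r_m$ and $n_m$ by
$$r_m^{\alpha+\beta}=\delta\,\epsilon_m^{1+\beta}\bar\eta_m^\beta,\qquad n_m=\big\lfloor\delta r_m^{1-\alpha}/\bar\eta_m\big\rfloor .$$
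Since $\epsilon_m\ge c/m$ and $(1-\alpha)\beta<\alpha+\beta$, we have $\bar\eta_m/r_m^{1-\alpha}\to0$. For large $m$, omitting the subscript, it follows that $n\ge2$ and
$$\tfrac12\delta r^{1-\alpha}\le n\bar\eta\le\delta r^{1-\alpha},\qquad\tfrac12r^{1+\beta}\le n(\epsilon\bar\eta)^{1+\beta}\le r^{1+\beta}.\tag{10}$$

### B.2 Behavior over One Cycle

A *cycle at level $m$* is an interval of $(1+\Lambda)n$ indices in $J_m$, where the integer $\Lambda$ is to be chosen. It has a sign $s\in\{-1,1\}$. We set $\sigma_k=s\epsilon$ on its first $n$ indices, called *hot*, and $\sigma_k=0$ on the rest.

Start a reference process from zero at the beginning of the cycle, and let it follow
$$\tilde y_{k+1}=\tilde y_k-\eta_k\phi(\tilde y_k)-\sigma_k\eta_kX_{k+1}.\tag{11}$$
Let $Y=-\sum_{k\text{ hot}}\eta_k\phi(\tilde y_k)$. Let $Z$ be the absolute value of the reference process after the last step of the cycle. By symmetry of $X$, the law of $(Y,Z)$ does not depend on $s$.

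**Lemma 4.** There are $\delta,\zeta,C>0$ and integers $\Lambda,m_0\ge1$ such that every cycle at a level $m\ge m_0$ satisfies
$$\mathbb EY\ge4\zeta r,\qquad\mathbb EZ\le2\zeta r,\qquad\|Y\|_{L^{1+\alpha}}+\|Z\|_{L^{1+\alpha}}\le Cr .$$

*Proof.* Number the indices from the start of the cycle. For $j\le n$, let $S_j=-\sum_{l<j}\sigma_l\eta_lX_{l+1}$. Put
$$S^*=\max_{j\le n}|S_j|,\qquad H=\sum_{j<n}\eta_j|\phi(\tilde y_j)| .$$
By (9), (10) and Doob's inequality, $\|S^*\|_{L^{1+\alpha}}\le Cr$. Also $|\tilde y_j-S_j|\le H$ for $j\le n$. Hence, by (2) and (10),
$$H\le\delta r^{1-\alpha}(S^*+H)^\alpha\le\delta(r+S^*+H).$$
So $H\le2\delta(r+S^*)$, and $|Y|\le H$ has $L^{1+\alpha}$ norm at most $C\delta r$.

At least $n/3$ of the indices $j<n$ satisfy $j\ge n/2$. For these, (9), (10) and $\eta_l>\bar\eta/2$ give $\mathbb E|S_j|^\alpha\ge cr^\alpha$. Therefore
$$\mathbb EY\ge\frac14\sum_{j<n}\eta_j\mathbb E|S_j|^\alpha-2n\bar\eta\,\mathbb EH^\alpha\ge n\bar\eta r^\alpha(c'-C'\delta^\alpha),$$
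where $c',C'>0$ do not depend on $\delta$. Fix $\delta$ with $C'\delta^\alpha\le c'/2$. By (10), $\mathbb EY\ge4\zeta r$ with $\zeta=c'\delta/16$.

Choose $m_0$ so that (10) holds and $\bar\eta\le(\zeta r)^{1-\alpha}$ for all $m\ge m_0$. Consider a step $y\mapsto y-\eta_k\phi(y)$ after the hot phase.

- If $|y|\le\zeta r$, then $y$ and $\eta_k\phi(y)$ have the same sign and both have modulus at most $\zeta r$. So the new value lies in $[-\zeta r,\zeta r]$.
- If $|y|>\zeta r$, then $\eta_k|\phi(y)|\le|y|$. So the modulus decreases by at least $\bar\eta(\zeta r)^\alpha/4$.

There are $\Lambda n$ such steps, and $|\tilde y_n|\le S^*+H$. Using (10),
$$Z\le\zeta r+\big(S^*+H-\tfrac18\Lambda\delta\zeta^\alpha r\big)_+ .$$
This proves the moment bound for $Z$. By the last inequality in (2), the positive part has expectation at most $\zeta r$ once $\Lambda$ is a large enough constant. ∎

### B.3 Asymptotic Behavior of the Iterates

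*Proof of Theorem 1.* Fill each $J_m$, for $m\ge m_0$, with as many disjoint cycles as possible. Set $\sigma_k=0$ outside the cycles. Number the cycles chronologically. Let the $i$th have sign $s_i$, parameters $\epsilon_{(i)},r_{(i)}$, and variables $Y_i,Z_i$. The pairs $(Y_i,Z_i)$ are independent.

*Step 1: two series.* Since $\alpha(1+\beta)\le\alpha+\beta$, we have $\bar\eta_mr_m^\alpha\ge\delta\epsilon_m\bar\eta_m^q$. Also $\sum_mr_m<\infty$. Hence (10) gives
$$\sum_i\epsilon_{(i)}r_{(i)}\ge\sum_{m\ge m_0}\epsilon_mr_m\Big(\frac{|J_m|}{(1+\Lambda)n_m}-1\Big)\ge c\sum_{m\ge m_0}\epsilon_m^2A_m-\sum_mr_m=\infty .\tag{12}$$

Since $\beta\ge\alpha$, we have $r_m^{2\alpha}\le\bar\eta_m^\alpha$. By (10), $r_m^{1+\alpha}\le(2/\delta)n_m\bar\eta_m^{1+\alpha}$. Consequently
$$\sum_ir_{(i)}^{1+\alpha}\le C\sum_k\eta_k^{1+\alpha}<\infty .\tag{13}$$

*Step 2: the signs.* For $\omega\in\{-1,1\}$, define
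$$Q_n^\omega=\sum_{i\le n}\epsilon_{(i)}(\omega s_iY_i-Z_i).$$
By Lemma 4, a cycle with $s_i=\omega$ increases $\mathbb EQ_n^\omega$ by at least $2\zeta\epsilon_{(i)}r_{(i)}$. Choose the signs in alternating nonempty runs. Continue the $j$th run, of sign $\omega$, until $\mathbb EQ_n^\omega\ge j$. Each run ends, by (12). The choice is deterministic and does not involve $R$ or $\theta_0$.

By Lemmas 1 and 4 and by (13), $Q_n^\omega-\mathbb EQ_n^\omega$ converges almost surely. Thus
$$\limsup_nQ_n^\omega=\infty\quad\text{almost surely, for both }\omega .\tag{14}$$

*Step 3: comparison with SGD.* Join the reference processes by resetting $\tilde y$ to zero at the end of each cycle and keeping it at zero between cycles. Then (11) holds at every step, apart from a jump of size $Z_i$ at the end of cycle $i$. Put
$$\Delta_k=y_k-\tilde y_k,\qquad d_k=\eta_k\big(\phi(y_k)-\phi(\tilde y_k)\big).$$
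We have $d_k\Delta_k\ge0$ and $|d_k|\le2\eta_k|\Delta_k|^\alpha$. When $\eta_k\le\frac12$, we claim that
$$|\Delta_k-d_k|\le|\Delta_k|-|d_k|+8\eta_k^{1+\alpha}.\tag{15}$$
This is immediate if $|d_k|\le|\Delta_k|$. Otherwise, $|\Delta_k|<2\eta_k|\Delta_k|^\alpha$. This forces $|\Delta_k|<1$, and then $|\Delta_k|<2\eta_k$. Hence $|d_k|\le4\eta_k^{1+\alpha}$, which gives (15).

By (8) and (11), $\Delta_{k+1}=\Delta_k-d_k-\sigma_k\eta_k\psi(u_k)$, apart from the resets. Let $K$ be the first index of the first cycle, and let $N$ be the index just after the $n$th cycle. Multiply (15) by the weight $\epsilon_m$, where $k\in J_m$, and sum over $K\le k<N$. The weights are nonincreasing in $k$, dominate $|\sigma_k|$, and are at most $\frac12$. So the sum telescopes to
$$\sum_{k=K}^{N-1}|\sigma_kd_k|\le|y_K|+8\sum_k\eta_k^{1+\alpha}+\frac14\sum_{k=K}^{N-1}\eta_k|\psi(u_k)|+\sum_{i\le n}\epsilon_{(i)}Z_i .$$

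Next, the first line of (8) gives
$$u_N=u_K-\sum_{k=K}^{N-1}\eta_k\big(X_{k+1}+\psi(u_k)\big)+\sum_{i\le n}s_i\epsilon_{(i)}Y_i-\sum_{k=K}^{N-1}\sigma_kd_k .$$
The series $\sum\eta_kX_{k+1}$ converges almost surely by Lemma 1. Hence there is an almost surely finite variable $\Xi$, not depending on $n$, such that
$$\omega u_N\ge Q_n^\omega+\sum_{k=K}^{N-1}\eta_k\Big(-\omega\psi(u_k)-\tfrac14|\psi(u_k)|\Big)-\Xi .\tag{16}$$

Suppose $\limsup_k\omega u_k<R$. Then $\omega\psi(u_k)\le0$ for all large $k$, so the sum in (16) is bounded below. By (14), $\omega u_k$ is then unbounded above, which is a contradiction. Thus, almost surely,
$$\limsup_ku_k\ge R,\qquad\liminf_ku_k\le-R .\tag{17}$$

*Step 4: the limit set.* Lemma 2 applies with $\beta$ replaced by $\alpha$. In this example $F\le C\|\dot F\|^{1+1/\alpha}$, so it gives $F(\theta_k)\to0$. Therefore $y_k\to0$, $(|u_k|-R)_+\to0$ and $\dot F(\theta_k)\to0$. Since $\eta_kX_{k+1}\to0$, we also have $u_{k+1}-u_k\to0$. Together with (17), this shows that the limit points are exactly the minimizers. ∎

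## Appendix C. Analysis of the Convergence Theorem

Replacing $\eta_k$ by $\eta_k/\kappa$ and $\kappa$ by $\kappa^2$, we may assume $\eta_kI\preceq M_k\preceq\kappa\eta_kI$. Fix a minimizer $z$, and write $\xi_{k+1}=\dot f(\theta_k,X_{k+1})-\dot F(\theta_k)$.

Call a closed convex set $\Omega$ *controlled* if there are $L,\Gamma\ge1$ such that, on $\Omega$:

- $\dot F$ is $\alpha$-Hölder with constant $L$;
- $\|\dot F\|\le\Gamma$ and $\mathbb E\|\dot f(\theta,X)\|^{1+\beta}\le\Gamma$.

Closed balls are controlled under Assumptions 3 and 4. Under Assumption 5, sublevel sets of $F$ are controlled by Lemma 2.

### C.1 Behavior inside a Controlled Set

Grouping steps into time windows is a standard device in stochastic approximation (see Tadić, 2015). Here the window length is matched to $\alpha$ and $\beta$.

**Proposition 1.** Suppose the hypotheses of Theorem 2 hold. There is a constant $C_*$, depending only on $p$ and $\kappa$, with the following property. For each controlled set $\Omega$, there are deterministic numbers $o_K\to0$ such that, for all large $K$, the following hold on $\{\theta_K\in\Omega\}$. With $\nu=\inf\{k\ge K:\theta_k\notin\Omega\}$,
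$$\mathbb E\Big[\sup_{K\le k\le\nu}\|\theta_k-\theta_K\|\;\Big|\;\mathcal F_K\Big]\le C_*(\|\theta_K-z\|+1)+o_K,\tag{18}$$
and the iterates converge to a minimizer almost surely on $\{\nu=\infty\}$.

*Proof.* We work conditionally on $\mathcal F_K$. Constants denoted by $C$ may depend on $\Omega$, but not on $K$ or $\theta_K$. Put
$$C_0=25\kappa^3L,\qquad\tau=\min\{1/(4C_0),\,1/\Gamma\},\qquad\rho_m=2^{-m\beta/(\alpha+\beta)} .$$

*Step 1: blocks.* Split each $J_m\cap[K,\infty)$ into consecutive blocks of $\lfloor\tau\rho_m^{1-\alpha}2^m\rfloor$ indices, the last block possibly being shorter. For large $K$, this number is at least one and $\rho_m\le1$ at every level that occurs.

Number the blocks as $[k_i,k_{i+1})$, with $k_0=K$. For a block in $J_m$, define
$$r_i=\rho_m,\qquad e_i=r_i^\alpha,\qquad T_i=\sum_{k_i\le k<k_{i+1}}\eta_k\le\tau r_i^{1-\alpha}.$$
The sequence $\{e_i\}$ is nonincreasing. Since $2^{-m}\rho_m^\alpha=2^{-mq}$, counting the blocks in each level gives
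$$\sum_ir_i\le C\Big(\eta_K^{\beta/(\alpha+\beta)}+\sum_{k\ge K}\eta_k^q\Big).\tag{19}$$
By Property 3, the right side is finite and tends to zero as $K\to\infty$.

When $k_i<\nu$, put $x_i=\theta_{k_i}$, $g_i=\dot F(x_i)$ and $s_i=T_i\|g_i\|$. Note that $s_i\le\tau\Gamma\le1$. With maxima taken over $k_i\le k\le\min\{k_{i+1},\nu\}$, also put
$$D_i=\max_k\|\theta_k-x_i\|,\qquad W_i=\max_k\Big\|\sum_{l=k_i}^{k-1}M_l\xi_{l+1}\Big\| .$$
Apply Lemma 1 to the martingale stopped at $\nu$. Since $r_i^{\alpha+\beta}=2^{-m\beta}$,
$$\mathbb E[W_i^{1+\beta}\mid\mathcal F_{k_i}]\le C\,2^{-m\beta}T_i=C\,r_i^\beta e_iT_i\le C\,r_i^{1+\beta}.\tag{20}$$

*Step 2: one block.* We omit the index $i$ where possible. Hölder continuity on $\Omega$ gives $D\le\kappa s+\kappa LTD^\alpha+W$. By (2), $TD^\alpha\le\tau(r+D)$. Since $\kappa L\tau\le\frac12$,
$$D\le2\kappa s+r+2W .\tag{21}$$

Now suppose $k_{i+1}<\nu$. The sum of the matrices in the block dominates $TI$, so (3) yields
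$$F(x_{i+1})-F(x_i)\le-s\|g\|+W\|g\|+\kappa LsD^\alpha+LD^{1+\alpha}.$$
Using $sD^\alpha\le s^{1+\alpha}+D^{1+\alpha}$ and (21), the last two terms total at most
$$C_0(s^{1+\alpha}+r^{1+\alpha}+W^{1+\alpha}).$$
By (2), $s^{1+\alpha}\le r^{1+\alpha}+\tau s\|g\|$. Since $C_0\tau\le\frac14$, we obtain
$$F(x_{i+1})-F(x_i)\le-\tfrac14s_i\|g_i\|+e_iw_i,\tag{22}$$
where, for every block with $k_i<\nu$, we define
$$w_i=\frac{\|g_i\|}{e_i}\Big(W_i-\frac{s_i}2\Big)_++2C_0r_i+C_0\frac{W_i^{1+\alpha}}{e_i}.$$
The last inequality in (2) shows that $w_i\ge r_i+W_i$. By (21),
$$D_i\le\ell_i:=2\kappa(s_i+w_i).$$

*Step 3: expected errors.* If $g_i\ne0$, then (2) and (20) give
$$\mathbb E\Big[\frac{\|g_i\|}{e_i}\Big(W_i-\frac{s_i}2\Big)_+\;\Big|\;\mathcal F_{k_i}\Big]\le\frac{\|g_i\|}{e_i}\cdot\frac{C\,r_i^\beta e_iT_i}{(s_i/2)^\beta}\le C\,s_i^{1-\beta}r_i^\beta .$$
If $g_i=0$, this term vanishes. Since $\alpha\le\beta$, (20) also gives $\mathbb E[W_i^{1+\alpha}\mid\mathcal F_{k_i}]\le Cr_ie_i$.

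Let $B=B_p(1/(8\kappa))$ be the constant of Lemma 3. By Young's inequality,
$$\mathbb E[w_i\mid\mathcal F_{k_i}]\le\frac{s_i}{8B}+Cr_i .\tag{23}$$

*Step 4: applying the length bound.* Suppose $N\ge1$ and $k_N<\nu$. For $i<N$, let $n_i=g_i/\|g_i\|$ if $\|g_i\|\ge e_i$, and let $n_i=0$ otherwise. Define
$$a_i(x)=n_i'(x-x_i)+\tfrac14(s_i+w_i).$$
Then $a_i(x_i)=\ell_i/(8\kappa)$.

If $n_i\ne0$, convexity, (22) and the monotonicity of $\{e_l\}$ give, for $i<j\le N$,
$$n_i'(x_j-x_i)\le\frac{F(x_j)-F(x_i)}{\|g_i\|}\le-\frac{s_i}4+\sum_{l=i}^{j-1}\frac{e_l}{\|g_i\|}w_l\le-\frac{s_i}4+w[i,j).$$
Thus $a_i(x_j)\le2w[i,j)$. Because $F(z)\le F(x_{i+1})$, the same calculation gives $a_i(z)\le2w_i$.

If $n_i=0$, then $s_i\le T_ie_i\le r_i\le w_i$, and both bounds hold again.

So (4) holds with $v_i=2w_i$, and $a_i(x_0)\le\|x_0-z\|+2w_i$. Lemma 3 yields
$$s[0,N)\le\ell[0,N)\le B\big(\|x_0-z\|+4w[0,N)\big).\tag{24}$$

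*Step 5: conclusion.* Set $s_i=w_i=\ell_i=0$ when $k_i\ge\nu$. For fixed $n\ge1$, let $N$ be the largest index below $n$ with $k_N<\nu$. By (24) and $s_N\le1$,
$$s[0,n)\le B\big(\|x_0-z\|+4w[0,n)\big)+1 .$$
This also holds when $N=0$.

Take expectations and use (23). The resulting term $\frac12\mathbb Es[0,n)$ can be absorbed on the left, since $s[0,n)\le n$. Letting $n\to\infty$,
$$\mathbb E\sum_is_i\le2B(\|x_0-z\|+1)+C\sum_ir_i .$$
Applying (23) once more,
$$\mathbb E\sum_i\ell_i\le8\kappa B(\|x_0-z\|+1)+C\sum_ir_i .$$
Since $D_i\le\ell_i$, this and (19) prove (18) with $C_*=8\kappa B$.

On $\{\nu=\infty\}$, almost surely $\sum_iD_i<\infty$, so the iterates converge. Moreover, $\sum_iT_i\|g_i\|<\infty$ while $\sum_iT_i=\infty$. Hence the gradient vanishes at the limit, which is a minimizer by convexity. ∎

### C.2 Global Consequences

*Proof of Theorem 2.* Let $\mathcal C$ be the event that the iterates converge to a minimizer. Fix $R\in\mathbb N$, and let $\Omega$ be the closed ball about the origin of radius
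$$R+2\big[C_*(R+\|z\|+1)+1\big].$$
This choice is not circular, because $C_*$ does not depend on $\Omega$.

For large $K$, we have $o_K\le1$. On $\{\|\theta_K\|\le R\}$, (18) and Markov's inequality give $\mathbb P[\nu<\infty\mid\mathcal F_K]\le\frac12$. Proposition 1 then implies
$$\mathbb P[\mathcal C\mid\mathcal F_K]\ge\tfrac12\quad\text{on }\{\|\theta_K\|\le R\}.$$
By Lévy's zero-one law, $\mathbb P[\mathcal C\mid\mathcal F_K]\to\mathbf 1_{\mathcal C}$ almost surely. So $\mathcal C$ occurs almost surely on the event that $\|\theta_K\|\le R$ infinitely often. Taking the union over $R\in\mathbb N$ proves the first statement.

Under Assumption 5, apply Proposition 1 to $\Omega=\{F\le F_*+R\}$. It shows that $\mathcal C$ occurs almost surely on $\{\sup_kF(\theta_k)\le F_*+R\}$. By Lemma 2, the union of these events over $R\in\mathbb N$ has probability one. This proves the second statement. ∎
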